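# Density estimation with a known copula in polynomial time: rates of convergence and computational lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate a density on $[0,1]^d$ whose copula density is known and $\theta$-Hölder, $\theta\le1$, and whose marginal densities are $s$-Hölder, $s\ge1$. Exhaustive search gives a rate for the MISE that does not depend on $d$. For even $d$, we construct a polynomial-time estimator with MISE $n^{-\gamma_*}$ up to logarithms, where $\gamma_*$ is explicit and depends on $d$, and we prove that no low-degree estimator has a better exponent. This exponent is the univariate one exactly when $\theta\ge 6sd/(6sd+3d+4)$. Below this threshold it is strictly worse than that of exhaustive search, and as $d\to\infty$ it tends to the exponent of the plug-in estimator. Under the partite planted clique conjectures for graphs and hypergraphs, a weaker lower bound with the same limit holds for all polynomial-time estimators. It already gives a gap for $d=2$ when $\theta<(2s-1)/(2s+2)$.

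**Keywords** Multivariate density estimation · Copula density · Curse of dimensionality · Semidefinite programming · Low-degree polynomials · Planted clique.

**2020 Mathematics Subject Classification** 62G07, 62H05, 68Q17.

## 1 Motivations

Let $X_1,\dots,X_n$ be independent random vectors with density $h$ on $[0,1]^d$, $d\ge2$. Following Sklar (1959), write

$$h(x)=c\big(F_1(x_1),\dots,F_d(x_d)\big)\prod_{j=1}^d f_j(x_j),\tag{1}$$

where $f_j$ and $F_j$ are the marginal densities and distribution functions and $c$ is the copula density. When $c$ is known, only functions of one variable remain to be estimated, and one hopes to avoid the curse of dimensionality.

Liebscher (2005) confirmed this hope for Lipschitz copula densities, and Nagler and Czado (2016) obtained dimension-free rates for simplified vine copulas. Bulla *et al.* (2015) asked how the answer depends on the regularity of $c$. For $d=2$, a known $\theta$-Hölder copula density and marginals of smoothness $s$, they bounded the mean integrated squared error (MISE) of a plug-in estimator by a multiple of

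$$n^{-2s/(2s+1)}+n^{-\theta}.\tag{2}$$

They read the second term as a return of the curse of dimensionality. To our knowledge, (2) is the best published bound for this model. It leaves two questions open. Can the term $n^{-\theta}$ be improved? And does the dimension really matter?

The answers depend on the computation that is allowed. An entropy argument shows that exhaustive search beats $n^{-\theta}$ at a dimension-free rate whenever this term dominates (2). But the estimator must then adjust the $d$ marginals jointly, and each observation acts as a noisy constraint linking $d$ of their values. We prove three results on this constraint satisfaction problem, for $s\ge1$.

- For even $d$, a polynomial-time estimator attains an explicit exponent $\gamma_*(d)$ (Theorem 1). It improves (2) by a power of $n$ whenever $\theta<2s/(2s+1)$.
- For every $d$, no low-degree estimator has an exponent larger than $\gamma_*(d)$ (Theorem 2). This uses no conjecture.
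- Under a planted clique conjecture, a weaker bound holds for every polynomial-time estimator (Theorem 3).

Both lower bounds approach $n^{-\theta}$ as $d$ grows. In this sense the curse suspected by Bulla *et al.* (2015) exists, is computational, and has their rate as its limit.

Planted clique reductions in statistics go back to Berthet and Rigollet (2013) and Ma and Wu (2015). Low-degree lower bounds for estimation are due to Schramm and Wein (2022). The closest nonparametric result that we know is the gap for graphon estimation of Luo and Gao (2024). Their model has one latent variable per vertex, whereas (1) has i.i.d. observations in a fixed dimension and only smooth univariate unknowns.

Section 2 gives the assumptions and the benchmark rate. The estimator is built in Section 3, and the lower bounds are stated in Section 4. All proofs are in Section 5.

## 2 A benchmark for the MISE

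### 2.1 Assumptions on the model

Fix $d\ge2$, $s\ge1$, $\theta\in(0,1]$ and $L>1$. Let $p$ be the largest integer strictly smaller than $s$.

**(H1)** For each $j$, the functions $f_j,f_j',\dots,f_j^{(p)}$ are bounded by $L$ on $[0,1]$, and $|f_j^{(p)}(x)-f_j^{(p)}(y)|\le L|x-y|^{s-p}$.

**(H2)** The copula density $c$ is known, and $|c(u)-c(v)|\le L|u-v|_\infty^\theta$ on $[0,1]^d$.

These assumptions imply $h\le H:=(1+L)L^d$. We extend $c$ to $\mathbb R^d$ by composing it with the projection onto the cube, which preserves (H2). An estimator may depend on $c$ and on $(s,\theta,L)$; adaptivity is not studied here. Its risk is

$$R_n(\hat h)=\sup\mathbb E\|\hat h-h\|_2^2,$$

where the supremum is over all marginals and copulas satisfying (H1) and (H2).

An estimator is *polynomial-time* if a randomized algorithm computes $\hat h(x)$ in time $n^{O(1)}$ from $x$, the sample and evaluations of $c$. The exponent may depend on $d$, $s$ and $\theta$. Real numbers are read to polynomially many bits. This rounding is negligible in all our bounds and is not mentioned again.

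### 2.2 MISE without computational constraint

Put $\nu=n/\ln n$ and

$$\gamma_0=\min\Big\{\frac{2s}{2s+1},\ \frac{2\theta(s+1)}{2\theta(s+1)+1}\Big\}.$$

**Proposition 1** *Under (H1) and (H2), there is an estimator with $R_n(\hat h)\le C\nu^{-\gamma_0}$.*

This is a routine entropy bound in the manner of Birgé (1983), and it serves only as a benchmark. The exponent $\gamma_0$ does not depend on $d$, but the estimator searches a set of superpolynomial size.

## 3 Polynomial-time estimation

### 3.1 Pilot estimators and contrast

We use the first $\lfloor n/2\rfloor$ observations for the marginals. Let $\hat f_j$ be the projection estimator of $f_j$ on piecewise polynomials of degree $p$, with $J=\lceil\nu^{1/(2s+1)}\rceil$ equal bins. Put

$$\hat F_j(t)=\int_0^t\hat f_j,\qquad \hat F(x)=\big(\hat F_j(x_j)\big)_{j\le d},\qquad \hat\pi(x)=\prod_j\hat f_j(x_j),\qquad r=\nu^{-s/(2s+1)}.$$

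**Lemma 1** *There is a constant $C_0\ge1$ such that, with probability at least $1-C/n$, the functions $z_j=F_j-\hat F_j$ satisfy, for all $j,x,y$,*

$$\|\hat f_j-f_j\|_\infty\le C_0r,\qquad |z_j(x)-z_j(y)|\le C_0\sqrt{|x-y|/\nu}.$$

Let $P_n$ be the empirical measure of the remaining observations. Each estimator below minimizes

$$\Gamma(g)=\|g\|_2^2-2P_ng$$

to within $1/n$ over some family, and is then truncated to $[0,H]$.

Each family has a precision $\delta\ge n^{-O(1)}$ and uses regular partitions of the cube. We fix a grid with $n^{O(1)}$ cells and mesh at most $\delta$ that refines these partitions. On each cell of the grid, every member of the family is replaced by its value at the lower corner. Thus $\Gamma$ is a finite sum.

### 3.2 Local estimator

Let $m=\lceil\delta^{-1/(s+1)}\rceil$. Let $\mathcal P$ be the set of polynomials of degree at most $p+1$ with coefficients in $\delta\mathbb Z\cap[-L,L]$. Divide $[0,1]^d$ into $m^d$ equal cubes. The family $\mathcal G_{\rm loc}$ consists of the functions which, on the cube with lower corner $t$, have the form

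$$\hat\pi(x)\,c\big(P_1(x_1-t_1),\dots,P_d(x_d-t_d)\big),\qquad P_1,\dots,P_d\in\mathcal P.\tag{3}$$

The polynomials may change freely from one cube to another. Hence $\Gamma$ is minimized cube by cube, in polynomial time. We take $\delta=\nu^{-(s+1)/(2\theta(s+1)+d)}$ and call the result $\hat h_{\rm loc}$.

### 3.3 Semidefinite estimator

Suppose that $d$ is even. The second estimator corrects the plug-in estimator $\hat\pi\,c(\hat F)$ at successive precisions. Let $J'$ be the smallest power of two not less than $\nu^{1/(4s+2)}$. For $k\ge0$, put

$$\delta_k=C_0\nu^{-1/2}2^{-k},\qquad m_k=\min(4^k,2^kJ'),\qquad V_k=(2^km_k)^{d/2}/\nu .$$

Let $K$ be the smallest $k\ge1$ with $V_k\ge\delta_k^{2\theta}$. Then $K=O(\ln n)$. The precision is $\delta=\delta_K$.

At level $k$, each axis is cut into $m_k$ equal intervals. A *label* for one coordinate is a pair of integers $(l,l')$ with $|l|\le2^k$ and $|l-l'|\le6$. Given labels $(l_j,l_j')_{j\le d}$, let $\sigma$ denote the first $d/2$ of them and $\tau$ the last $d/2$. Set

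$$A_k(x;\sigma,\tau)=\hat\pi(x)\Big[c\big(\hat F(x)+\delta_k(l_j)_j\big)-c\big(\hat F(x)+\delta_k(l_j')_j\big)\Big].$$

The first $d/2$ coordinates of $x$ lie in one of $N_k=m_k^{d/2}$ cells, denoted by $S(x)$. The last $d/2$ lie in one of $N_k$ other cells, denoted by $T(x)$. Each of these $2N_k$ cells has $Q_k\le C2^{kd/2}$ possible tuples of labels.

Let $\mathcal Z_k$ be the set of positive semidefinite matrices indexed by the pairs (cell, tuple) whose $2N_k$ diagonal blocks, of size $Q_k$, are diagonal matrices of trace one. For $Z\in\mathcal Z_k$, put

$$g_{k,Z}(x)=\sum_{\sigma,\tau}A_k(x;\sigma,\tau)\,Z_{(S(x),\sigma),(T(x),\tau)}.$$

The estimator $\hat h_{\rm sdp}$ is associated with the family

$$\mathcal G_{\rm sdp}=\Big\{\hat\pi\,c(\hat F)+\sum_{k=1}^Kg_{k,Z_k}:\ Z_k\in\mathcal Z_k\Big\}.$$

Here $\Gamma$ is a convex quadratic function of $(Z_1,\dots,Z_K)$. Each $\mathcal Z_k$ has polynomial dimension and diameter, and contains a ball of radius $1/Q_k$ in its affine hull. The ellipsoid method therefore computes $\hat h_{\rm sdp}$ in polynomial time (Grötschel *et al.* 1988).

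### 3.4 Rate of convergence

Define

$$\gamma_1=\frac{\theta(3d+4)}{3d+4\theta},\qquad \gamma_2=\frac{2\theta}{2\theta+d}\Big(1+\frac{d(4s+1)}{8s+4}\Big),\qquad \gamma_3=\frac{2\theta(s+1)}{2\theta(s+1)+d},$$

$$\gamma_*(d)=\min\Big\{\frac{2s}{2s+1},\ \max(\gamma_1,\gamma_2,\gamma_3)\Big\}.$$

**Theorem 1** *Assume (H1) and (H2), and let $d$ be even. Let $\hat h=\hat h_{\rm loc}$ if $\gamma_3\ge\max(\gamma_1,\gamma_2)$, and $\hat h=\hat h_{\rm sdp}$ otherwise. Then $\hat h$ is polynomial-time and*

$$R_n(\hat h)\le C(\ln n)^2\,n^{-\gamma_*(d)}.$$

*For odd $d$, a polynomial-time estimator satisfies the same bound with $\gamma_*(d+1)$.*

The proof bounds the Rademacher complexity of each $\mathcal Z_k$. This use of semidefinite relaxations follows Barak and Moitra (2016), and the power $d/2$ is the one found in the refutation of random constraints (Allen *et al.* 2015).

The exponent $\gamma_1$ comes from the scales at which $F_j-\hat F_j$ behaves like a Brownian path, and $\gamma_2$ from those at which it is Lipschitz. The exponent $\gamma_3$ comes from the local search. All three occur. For $d=s=2$, the exponent $\gamma_*$ equals $\gamma_3$ up to $\theta=11/27$, then $\gamma_2$ up to $\theta=7/12$, then $\gamma_1$ up to $\theta=12/17$.

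## 4 Computational lower bounds

### 4.1 Low-degree estimators

We give the statistician additional data $W$, consisting of $d$ independent samples of size $n$, one from each $f_j$, independent of the $X_i$. An estimator has *degree at most $D$* if

$$\hat h=\sum_{S\subset\{1,\dots,n\},\ |S|\le D}H_S\big((X_i)_{i\in S},W\big),$$

where the $H_S$ are arbitrary measurable maps into $\mathbb L^2([0,1]^d)$, which may depend on $c$.

Any plug-in estimator whose marginals are computed from $W$ has degree $0$, however nonlinear it is. Kernel and linear wavelet estimators have degree $1$. Polynomials of degree $D$ in empirical averages, such as those produced by unnormalized power iterations, have degree at most $D$.

**Theorem 2** *Assume (H1) and (H2), with any $d\ge2$. For every $\gamma>\gamma_*(d)$ there is $\kappa>0$ such that, for all large $n$, every estimator of degree at most $n^\kappa$ satisfies $R_n(\hat h)\ge n^{-\gamma}$.*

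For even $d$, the exponents in Theorems 1 and 2 coincide. The hard copula density depends on $n$, but it is explicit and has the Farlie–Gumbel–Morgenstern form $1+a\prod_j\psi(u_j)$.

*Remark 1* Failure at superlogarithmic degree is standard evidence against polynomial-time algorithms (Hopkins 2018; Wein 2025), but it does not prove that they all fail. We also do not claim that the estimator of Theorem 1 has low degree.

### 4.2 Arbitrary polynomial-time estimators

Take $k$ groups of $Q$ vertices. Under the null hypothesis, each set of $d$ vertices is a hyperedge independently with probability $1/2$. Under the alternative, one vertex is also chosen uniformly in each group, and all hyperedges among the chosen vertices are added.

**(PC$_d$)** For every $\kappa>0$, with $Q=\lceil k^{1+\kappa}\rceil$, no randomized polynomial-time test has both error probabilities tending to $0$ as $k\to\infty$.

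This is the partite planted clique conjecture, for graphs when $d=2$ and for hypergraphs when $d\ge3$; see Brennan and Bresler (2020, Section 2). Put

$$\gamma_{\rm pc}(d)=\max\Big\{\frac{\theta(d+4)}{d+4\theta},\ \frac{2\theta(s+2)}{2\theta(s+2)+d}\Big\}.$$

**Theorem 3** *Assume (H1), (H2) and (PC$_d$). If $\gamma>\gamma_{\rm pc}(d)$, no polynomial-time estimator satisfies $R_n(\hat h)=O(n^{-\gamma})$.*

The reduction draws the sample first, and then encodes the hypergraph in the copula.

### 4.3 Influence of the dimension

**Corollary 1** *Let $\theta_d=6sd/(6sd+3d+4)$.*

1. *We have $\gamma_*(d)=2s/(2s+1)$ if and only if $\theta\ge\theta_d$. If $\theta<\theta_d$, then $\gamma_*(d)<\gamma_0$.*
2. *As $d\to\infty$, $\gamma_*(d)\to\min\{2s/(2s+1),\theta\}$ and $\gamma_{\rm pc}(d)\to\theta$.*
3. *If $\theta<(2s-1)/(2s+2)$, then $\gamma_{\rm pc}(2)<\gamma_0$. In this range, under (PC$_2$), no polynomial-time estimator attains the minimax exponent of the bivariate problem.*

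Exhaustive search thus reaches the univariate exponent from $\theta=s/(s+1)$, and the bound (2) reaches it from $\theta=2s/(2s+1)$. The threshold $\theta_d$ lies strictly between these values and increases to the second. Table 1 illustrates this.

**Table 1** Exponents of the MISE for $s=2$.

| $\theta$ | $\gamma_0$ | $\gamma_*(2)$ | $\gamma_*(4)$ | $\gamma_*(10)$ | Bound (2) |
|---|---|---|---|---|---|
| 1/4 | 0.600 | 0.429 | 0.311 | 0.274 | 0.250 |
| 1/2 | 0.750 | 0.633 | 0.571 | 0.531 | 0.500 |
| 2/3 | 0.800 | 0.769 | 0.727 | 0.694 | 0.667 |

## 5 Proofs

Throughout, $n$ is large, and $C$ stands for positive constants that depend neither on $n$ nor on $h$. Notation introduced in the proof of a theorem is local to that proof.

### 5.1 Upper bounds

**Proof of Lemma 1.** By Taylor's formula, the bias of $\hat f_j$ is $O(J^{-s})$ in supremum norm. The normalized Legendre basis functions on the bins are bounded by $C\sqrt J$ and have variance at most $L$. By Bernstein's inequality and a union bound, all their empirical coefficients have error at most $C\nu^{-1/2}$ with probability $1-C/n$. Hence

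$$\|\hat f_j-f_j\|_\infty\le C\big(J^{-s}+\sqrt{J/\nu}\big)\le Cr.$$

This gives the second inequality when $|x-y|\le1/J$, since $r^2/J\le1/\nu$.

At the endpoints of the bins, $\hat F_j$ is the empirical distribution function. For all pairs of distinct endpoints, Bernstein's inequality gives, with probability $1-C/n$,

$$|z_j(x)-z_j(y)|\le C\big(\sqrt{|x-y|/\nu}+1/\nu\big)\le C\sqrt{|x-y|/\nu}.$$

A general interval splits into at most three intervals of these two kinds. □

In the rest of this subsection we condition on the first part of the sample and assume the event of Lemma 1. Because of the truncation, its complement contributes $O(1/n)$ to the risk.

Write $Pg=\int gh$. If $\hat g$ minimizes $\Gamma$ to within $1/n$ over a family containing $g^*$, then

$$\|\hat g-h\|_2^2\le\|g^*-h\|_2^2+2(P_n-P)(\hat g-g^*)+1/n.\tag{4}$$

Since $h$ is $\theta$-Hölder, passing to step functions adds at most $C\delta^\theta$ to $\|g^*-h\|_\infty$.

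**Proof of Proposition 1.** Let $\mathcal G$ be a finite family bounded by $C$, and let $g^*\in\mathcal G$. The variance of $(g-g^*)(X_1)$ is at most $H\|g-g^*\|_2^2$. By Bernstein's inequality, with probability $1-e^{-t}$, every $g\in\mathcal G$ satisfies

$$2(P_n-P)(g-g^*)\le\tfrac14\|g-g^*\|_2^2+C(\ln|\mathcal G|+t)/n.$$

Together with (4), this yields

$$\mathbb E\|\hat g-h\|_2^2\le C\big(\|g^*-h\|_2^2+\ln(2|\mathcal G|)/n\big).\tag{5}$$

Take for $\mathcal G$ the functions (3) in which $P_j$ depends only on $j$ and $t_j$. Then $\ln|\mathcal G|\le Cm\ln n$. On each interval of length $1/m$, the rounded Taylor polynomial of $F_j$ has error at most $C\delta$. So some $g^*\in\mathcal G$ satisfies $\|g^*-h\|_\infty\le C(r+\delta^\theta)$, and the risk is at most $C(r^2+\delta^{2\theta}+m/\nu)$. It remains to choose $\delta=\nu^{-(s+1)/(2\theta(s+1)+1)}$. □

The next lemma makes no assumption on the design or on the structure of $A_k$. Its proof uses a block version of the reweighting of Hsieh *et al.* (2023).

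**Lemma 2** *Let $N=N_k$ and $Q=Q_k$. For any points $x_1,\dots,x_n$ and independent uniform signs $\varepsilon_i$,*

$$\mathbb E\sup_{Z\in\mathcal Z_k}\Big|\sum_{i=1}^n\varepsilon_ig_{k,Z}(x_i)\Big|\le C\|A_k\|_\infty\sqrt{nNQ\ln(4NQ)}.$$

**Proof of Lemma 2.** We may assume that $\|A_k\|_\infty=1$. Let $B_i$ be the symmetric matrix having the block $A_k(x_i;\cdot,\cdot)$ in position $(S(x_i),T(x_i))$, its transpose in the symmetric position, and zeros elsewhere. Then $2g_{k,Z}(x_i)=\operatorname{tr}(B_iZ)$.

The matrix $B_i^2$ is block diagonal with at most two nonzero blocks, and its diagonal entries are at most $Q$. The diagonal blocks of $Z$ are diagonal with trace one, so $\operatorname{tr}(B_i^2Z)\le2Q$. Put

$$\lambda=nQ/N,\qquad M=\lambda I+\sum_iB_i^2,\qquad \tilde B_i=M^{-1/2}B_iM^{-1/2}.$$

Then $\operatorname{tr}(MZ)\le4nQ$ for all $Z\in\mathcal Z_k$. Since $Z\succeq0$,

$$\Big|\sum_i\varepsilon_i\operatorname{tr}(B_iZ)\Big|\le4nQ\,\Big\|\sum_i\varepsilon_i\tilde B_i\Big\|_{\rm op}.$$

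As $M^{-1}\preceq\lambda^{-1}I$, we have

$$\sum_i\tilde B_i^2\preceq\lambda^{-1}M^{-1/2}\Big(\sum_iB_i^2\Big)M^{-1/2}\preceq\lambda^{-1}I.$$

For symmetric matrices of size $2NQ$, the matrix Khintchine inequality (Tropp 2015, Theorem 4.1.1) states that

$$\mathbb E\Big\|\sum_i\varepsilon_i\tilde B_i\Big\|_{\rm op}\le\Big(2\ln(4NQ)\,\Big\|\sum_i\tilde B_i^2\Big\|_{\rm op}\Big)^{1/2}.$$

The lemma follows. □

**Proof of Theorem 1.** The family $\mathcal G_{\rm loc}$ contains the function $g^*$ of the proof of Proposition 1, and $\ln|\mathcal G_{\rm loc}|\le Cm^d\ln n$. By (5),

$$R_n(\hat h_{\rm loc})\le C(r^2+\delta^{2\theta}+m^d/\nu)\le C(r^2+\nu^{-\gamma_3}).$$

We turn to $\hat h_{\rm sdp}$. By Lemma 1, $|z_j|\le\delta_0$, and $z_j$ varies by at most $\delta_k$ on each interval of level $k$. For $k\ge1$, let $z_j^k$ be constant on each such interval, equal to the value of $z_j$ at its left endpoint rounded towards zero to a multiple of $\delta_k$. Put $z_j^0=0$.

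Then $\|z_j-z_j^k\|_\infty\le2\delta_k$. The partitions are nested, so $(z_j^k,z_j^{k-1})/\delta_k$ is a label on each interval of level $k$. Let $v_k$ be the vector with entry $1$ at the resulting tuple of each cell and $0$ elsewhere. Then $v_kv_k^\top\in\mathcal Z_k$. With these matrices the sum defining $\mathcal G_{\rm sdp}$ telescopes to $g^*=\hat\pi\,c(\hat F+z^K)$, and

$$\|g^*-h\|_\infty\le C(r+\delta_K^\theta).$$

By (H2), $\|A_k\|_\infty\le C\delta_k^\theta$. Also $N_kQ_k\le C\nu V_k$. Inequality (4), symmetrization and Lemma 2 give

$$R_n(\hat h_{\rm sdp})\le C\Big(r^2+\delta_K^{2\theta}+\sum_{k=1}^K\delta_k^\theta\sqrt{V_k}\Big).$$

We have $2^d\le V_{k+1}/V_k\le 8^{d/2}$, so the terms of the sum are nondecreasing. The minimality of $K$ and the inequality $V_0\le\delta_0^{2\theta}$ show that $V_K\le C\delta_K^{2\theta}$. The risk is therefore at most $C(r^2+\delta_K^{2\theta}\ln n)$. Finally,

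$$\delta_K^{2\theta}\le V_K\le\frac C\nu\min\Big\{(\nu\delta_K^2)^{-3/2},\ \nu^{-(4s+1)/(4s+2)}\delta_K^{-2}\Big\}^{d/2}.$$

Solving these two inequalities gives $\delta_K^{2\theta}\le C\nu^{-\max(\gamma_1,\gamma_2)}$. This proves the theorem for even $d$.

For odd $d$, append an independent uniform coordinate to each observation, estimate the resulting density, and integrate out this coordinate. By Jensen's inequality, the integration does not increase the error. □

### 5.2 Low-degree lower bound

We first adapt the cumulant method of Schramm and Wein (2022) to density estimation. The condition involves only the inner product of two independent draws from the prior, as in low-degree bounds for testing (Bandeira *et al.* 2022).

**Lemma 3** *Let $G$ be a random function on $[0,1]^d$ with $\int G=0$ and $\|G\|_\infty\le1/2$, and let $\tilde G$ be an independent copy. Given $G$, observe at most $n$ i.i.d. points $X_i$ with density $1+G$. Suppose that*

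$$\mathbb E|\langle G,\tilde G\rangle|^b\le\Lambda^b\quad(1\le b\le D+1),\qquad 8n(D+1)^2\Lambda\le1.$$

*Then every sum $\hat G$ of $\mathbb L^2$-valued functions of at most $D$ observations satisfies*

$$\mathbb E\|\hat G-G\|_2^2\ge\mathbb E\|G\|_2^2-2\Lambda.$$

**Proof of Lemma 3.** We may assume that $\mathbb E\|\hat G\|_2^2<\infty$. As $1+G\ge1/2$, the map $\hat G$ is square integrable for Lebesgue measure. It has a Hoeffding decomposition $\hat G=\sum_{|S|\le D}P_S$, where $P_S$ depends on the observations indexed by $S$ and integrates to zero in each of them. We regard $P_S$ as a function of variables indexed by $S\cup\{0\}$, the variable $0$ being the argument of $\hat G$.

Put $\mathsf m_S=\mathbb E\prod_{i\in S}G(x_i)$. For $|S|\le D+1$,

$$\|\mathsf m_S\|_2^2=\mathbb E\langle G,\tilde G\rangle^{|S|}\le\Lambda^{|S|}.$$

Let $Q_T=\sum_{S\supset T}\langle P_S,\mathsf m_{S\setminus T}\rangle$, where only the variables in $S\setminus T$ are integrated.

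Generate $X_i$ as an independent uniform point $U_i$ with probability $1/2$, and from the density $1+2G$ otherwise. If $\int\phi=0$, then $\mathbb E(\phi(X_i)\mid U_i,G)=\phi(U_i)/2+\langle\phi,G\rangle$. Hence

$$\mathbb E(\hat G\mid U)=\sum_T2^{-|T|}Q_T\big((U_i)_{i\in T}\big).$$

These terms are orthogonal, and Jensen's inequality gives

$$\mathbb E\|\hat G\|_2^2\ge\sum_T4^{-|T|}\|Q_T\|_2^2.\tag{6}$$

Define functions $\mathsf k_T$ of the variables in $T\cup\{0\}$ recursively by

$$\mathsf m_{S\cup\{0\}}=\sum_{T\subset S}\mathsf k_T\,\mathsf m_{S\setminus T}.$$

For $|T|=t\le D$, we have $\|\mathsf k_T\|_2\le(t+1)^t\Lambda^{(t+1)/2}$. This follows by induction, since the two factors in each term involve disjoint variables and

$$1+\sum_{i<t}\binom ti(i+1)^i\le1+(t+1)^t-t^t\le(t+1)^t.$$

Consequently,

$$\sum_{|T|\le D}4^{|T|}\|\mathsf k_T\|_2^2\le\Lambda\sum_{t\ge0}\big(4n(D+1)^2\Lambda\big)^t\le2\Lambda.$$

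By (6) and the Cauchy–Schwarz inequality,

$$\mathbb E\langle\hat G,G\rangle=\sum_S\langle P_S,\mathsf m_{S\cup\{0\}}\rangle=\sum_T\langle Q_T,\mathsf k_T\rangle\le\big(2\Lambda\,\mathbb E\|\hat G\|_2^2\big)^{1/2}.$$

Expanding $\mathbb E\|\hat G-G\|_2^2$ completes the proof. □

From now on, $\chi:\mathbb R\to[0,1]$ is an even $C^\infty$ function, supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$.

**Proof of Theorem 2.** With $c=1$ and $f_2=\dots=f_d=1$, the problem contains univariate density estimation from $2n$ observations. Every estimator therefore has $R_n\ge n^{-2s/(2s+1)}/C$ (Tsybakov 2009, Chapter 2). So we may assume that $\max(\gamma_1,\gamma_2,\gamma_3)<\gamma<1$.

*Step 1: Parameters.* Choose $\lambda$ with $\max(\gamma_1,\gamma_2,\gamma_3)<2\theta\lambda<\gamma$. Since $\gamma_1\ge\theta$, we have $\lambda>1/2$. For $y>0$ and $0\le u\le y/(4s)$, put

$$\zeta=\max\{1/2,(s+1/2)y\},\qquad\mu=3y/2+2(s+1)u.$$

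Move $(y,u)$ along a path with three legs. First $u=0$ and $y$ increases from $0$ to $1/(2s+1)$. Then $u$ increases to $y/(4s)$. Finally $y\to\infty$ with $u=y/(4s)$.

Along this path, $\zeta+y/2+(s+1)u$ runs continuously from $1/2$ to $\infty$. Stop when it equals $\lambda$. According to the leg, $\mu$ then equals

$$3\lambda-\frac32,\qquad2\lambda-\frac{4s+1}{4s+2}\qquad\text{or}\qquad\frac{2\lambda}{s+1}.$$

In these three cases, the inequality

$$1-2\theta\lambda-d\mu/2<0\tag{7}$$

is equivalent to $2\theta\lambda>\gamma_1$, $2\theta\lambda>\gamma_2$ and $2\theta\lambda>\gamma_3$ respectively. So (7) holds.

Fix a small $\varepsilon>0$, on which the constants $C$ may depend. Put $K_0=\lfloor y/\varepsilon\rfloor$, $K_1=\lfloor K_0u/y\rfloor$ and $K=K_0+K_1$. Choose powers of two $B\asymp n^\varepsilon$ and $1/\eta\asymp n^\zeta B^2$. For $0\le k\le K$, put

$$\ell_k=B^{-k},\qquad\eta_k=\frac\eta{16}\,B^{-\min(k,K_0)/2-(s+1)(k-K_0)_+}.$$

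Put also

$$q=\lceil B\eta/\eta_K\rceil,\qquad\delta=\eta/q,\qquad\rho=\max_k\frac{\eta_k}{\ell_k}=\frac{\eta_{K_0}}{\ell_{K_0}},\qquad\tau^2=\ell_K^2B^{1+K_0/2-2sK_1}.$$

Since $s\ge1$ and $K_1\le K_0/(4s)$, we have $K\le K_0+(s+1)K_1\le(s+1/2)K_0$. Moreover, $\eta B^{(s+1/2)K_0}\le CB^{-2}$ and $q\rho\asymp\eta B^{1+K_0+(s+1)K_1}$. It follows that, for all $k$,

$$\max\Big\{\frac{n\eta_k^2}{\ell_k},\ \frac{\eta_k}{\ell_k^{s+1}},\ \frac\eta{\ell_K},\ q\rho\Big\}\le\frac CB.\tag{8}$$

The first two bounds imply $\rho\le Cn^{-s/(2s+1)}\le Cn^{-1/3}$. Finally,

$$\delta=n^{-\lambda+O(\varepsilon)},\qquad\tau^2=n^{-\mu+O(\varepsilon)},\tag{9}$$

where the implied constants do not depend on $\varepsilon$.

*Step 2: Prior on the marginals.* The blocks of level $k$ are the $B^k$ intervals of length $\ell_k$ that partition $[0,1]$. The block $[0,1]$ is *active*. The *children* of an active block are the $B/2$ blocks of the next level in its middle half, and they are also active. The active blocks of level $K$ are called *leaves*. Their total length is $2^{-K}$.

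For an active block $I$ of level $k$ and center $x_I$, put

$$z_I(x)=\eta_k(\alpha_I+\beta_It)\chi(t),\qquad t=(x-x_I)/\ell_k.$$

The pairs $(\alpha_I,\beta_I)$ are i.i.d., with a fixed $C^\infty$ density on $\mathbb R^2$ supported in $[-1,1]^2$. Let $z=\sum_Iz_I$, $F(x)=x+z(x)$ and $f=F'$. Then $\|z\|_\infty\le\eta/8$ and $\|z'\|_\infty\le C\rho$. By (8), $f$ is a density satisfying (H1). The marginals $F_1,\dots,F_d$ are independent copies of $F$.

*Step 3: Copula.* Let $(\xi_v)$ be the Rudin–Shapiro signs. They satisfy $|\sum_{v=1}^N\xi_ve^{ivt}|\le5\sqrt N$ for all $N$ and $t$ (Rudin 1959). Fix a nonzero real $C^\infty$ function $\omega$ supported in $(1,2)$, and put

$$w(x)=\sum_{I\text{ leaf}}\chi\Big(\frac{4(x-x_I)}{\ell_K}\Big),\qquad\psi(x)=\frac{w(x)}{\sqrt q}\sum_v\xi_v\,\omega(v/q)\sin(2\pi vx/\eta).$$

Summation by parts gives $\|\psi\|_\infty\le C$ and $\|\psi'\|_\infty\le C/\delta$. The center of each leaf is a multiple of $\eta/2$. So, on each leaf, $\psi$ is odd about the center and has integral zero. Consequently,

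$$c(x)=1+a\prod_{j=1}^d\psi(x_j),\qquad a=c_0\delta^\theta,$$

is a copula density satisfying (H2) if the constant $c_0$ is small.

With $\varphi_j=\psi(F_j)f_j$, formula (1) becomes

$$h=1+\sum_jz_j'(x_j)+G,\qquad G=G_1+a\prod_j\varphi_j(x_j),\qquad G_1=\sum_{|T|\ge2}\prod_{j\in T}z_j'(x_j).$$

Note that $\|G_1\|_\infty\le C\rho^2$ and $\|G\|_\infty\to0$.

*Step 4: Conditioning on the marginal information.* Let $z_{j,k}$ be the part of $z_j$ coming from level $k$, and let $M=2d(K+1)$. We have the mixtures

$$h=\sum_{j,k}\frac{1+Mz_{j,k}'(x_j)}M+\frac{1+2G}2,\qquad f_j=\sum_k\frac{1+Mz_{j,k}'}M+\Big(1-\frac{K+1}M\Big).$$

Attach to each observation the index of the component that generated it. These indices are independent of the marginals. Let $\mathcal S$ consist of all the indices, of $W$, and of the $X_i$ that do not come from $1+2G$. Given $\mathcal S$ and the marginals, the other $X_i$ are i.i.d. with density $1+2G$.

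Blocks of the same level are disjoint, so the likelihood of $\mathcal S$ factorizes over coordinates and blocks. The pairs $(\alpha_I,\beta_I)$ are therefore independent given $\mathcal S$. For coordinate $j$ and a block $I$ of level $k$, the likelihood factor is

$$\prod_Y\big(1+\alpha\phi_1(Y)+\beta\phi_2(Y)\big).\tag{10}$$

Here $Y$ ranges over the $j$th coordinates of the at most $2n$ observations with index $(j,k)$. The functions $\phi_1,\phi_2$ are $M\eta_k/\ell_k$ times the derivatives of $\chi(t)$ and $t\chi(t)$, taken at $t=(Y-x_I)/\ell_k$.

These functions have integral zero and are bounded by $C/B$. Given the marginals and the indices, (8) yields

$$\sum_Y\big(|\mathbb E\phi_i(Y)|+\mathbb E\phi_i(Y)^2\big)\le Cn\eta_k^2/\ell_k\le C/B.$$

By Bernstein's inequality, $|\sum_Y\phi_i(Y)|\le1$ and $\sum_Y\phi_i(Y)^2\le1$, except with probability $Ce^{-B/C}$. Let $\Omega$ be the event that this holds for all $i,j,I$. It is determined by $\mathcal S$, and $\mathbb P(\Omega)\ge1/2$.

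On $\Omega$, the logarithm of (10) is bounded by $C$ for complex $|\alpha|,|\beta|\le2$. By Cauchy's estimates, the posterior densities of the pairs $(\alpha_I,\beta_I)$ and their derivatives of any fixed order are then bounded by constants. From now on we condition on $\mathcal S$ and assume $\Omega$.

*Step 5: Inner product of two posterior draws.* Fix a coordinate and omit its index. Let $z,\tilde z$ be independent posterior draws. Put $\Delta=z-\tilde z$ and $R=\langle\varphi,\tilde\varphi\rangle$. We shall prove that

$$\|\varphi\|_2^2\ge1/C,\qquad\mathbb E|R|^b\le(Cb\tau)^b\quad(b\ge1).\tag{11}$$

Call a quantity *negligible* if it is uniformly $O(B^{-A})$ for every $A$. A sum of polynomially many negligible terms is negligible.

Since $\|z\|_\infty\le\ell_K/8$, the function $\varphi$ is supported in the middle halves of the leaves, where $F$ and $\tilde F$ are affine. For a leaf $I$, the function $w_I=\mathbf 1_I\,w(F)w(\tilde F)f\tilde f$ is smooth, and its $i$th derivative is $O(\ell_K^{-i})$. Integration by parts shows that

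$$\int w_I(x)e^{itx}\,dx\quad\text{is negligible if }|t|\ge B/(C\ell_K).\tag{12}$$

Expand the products of sines in $R$. The frequencies are $2\pi(vf\pm v'\tilde f)/\eta$, with $q<v,v'<2q$. For $v\ne v'$, (8) gives $|vf-v'\tilde f|\ge1-Cq\rho\ge1/2$. By (8) and (12), only the terms with the minus sign and $v=v'$ matter. Up to a negligible term, $R=\sum_{I\text{ leaf}}Y_I$, where

$$Y_I=\int w_I\,\mathcal K(\Delta),\qquad\mathcal K(t)=\frac1{2q}\sum_v\omega(v/q)^2\cos(2\pi vt/\eta).$$

We have $|Y_I|\le C\ell_K$ and $\mathcal K(0)\ge1/C$. The expansion holds for all values of the coefficients, and taking $\tilde z=z$ gives the first part of (11). Also $|\Delta|\le\eta/4$, and the Poisson summation formula gives, for every $A$,

$$|\mathcal K(t)|\le C_A(1+|t|/\delta)^{-A},\qquad|t|\le\eta/2.\tag{13}$$

Let $\Delta_{<k}$ be the part of $\Delta$ coming from the levels less than $k$. It is affine on each active block $I$ of level $k$. Say that $I$ is *alive* if

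$$|\Delta_{<k}(x_I)|\le10\eta_k\qquad\text{and}\qquad|\Delta_{<k}'(x_I)|\le10\eta_k/\ell_k.$$

On the middle half of $I$, the function $z_I-\tilde z_I$ is bounded by $2.5\eta_k$ and has slope at most $2\eta_k/\ell_k$ in absolute value. We need four facts.

(a) *If a leaf $I$ is not alive, then $Y_I$ is negligible.* Suppose first that the slope condition fails. Then $|\Delta'|\ge8\eta_K/\ell_K$ on the middle half of $I$. As $v\eta_K/\eta\ge B$, we can apply (12). If only the other condition fails, then $|\Delta|\ge5\eta_K\ge B\delta$ on this middle half, and we apply (13).

(b) *Given the levels less than $K$, the $Y_I$ are independent and have negligible means.* Each $Y_I$ then depends only on the coefficients attached to $I$. As functions of $\alpha_I$, the cosines in $Y_I$ have frequencies $2\pi v\eta_K/\eta\ge B$. The posterior density and $w_I$ have bounded derivatives in $\alpha_I$ of every order. Repeated integration by parts in $\alpha_I$ proves the claim.

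(c) *The parent of an alive block is alive.* Let $I$ have level $k$ and an alive child. If $k\le K_0$, the slope of $\Delta_{<k}$ on $I$ is at most $2\sum_{i<k}\eta_i/\ell_i\le\eta_k/\ell_k$ in absolute value. If $k>K_0$, it is at most

$$10\eta_{k+1}/\ell_{k+1}+2\eta_k/\ell_k\le3\eta_k/\ell_k.$$

In both cases, comparison with the center of the child gives

$$|\Delta_{<k}(x_I)|\le10\eta_{k+1}+2.5\eta_k+0.75\eta_k\le10\eta_k.$$

(d) *Let $N_k$ be the number of alive blocks of level $k$. For $t\ge1$, we have $\ell_K^2N_K\le Ct\tau^2$ with probability at least $1-Ke^{-t}$.*

Condition on the levels less than $k$, which determine $N_k$. For a given child of $I$ to be alive, $\alpha_I+\beta_It_0$ must lie in an interval of length $20\eta_{k+1}/\eta_k$, where $t_0$ is the relative position of the child. Also $\beta_I$ must lie in an interval of length $20B\eta_{k+1}/\eta_k$. These intervals do not depend on $(\alpha_I,\beta_I)$, whose density is bounded. The probability is therefore at most $CB^{-1/2}$ if $k<K_0$, and at most $CB^{-2s-1}$ if $k\ge K_0$.

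Put $b_k=B^{1/2}$ for $k<K_0$ and $b_k=B^{-2s}$ for $k\ge K_0$. By (c), $N_{k+1}$ is a sum of $N_k$ conditionally independent variables in $[0,B]$, with total mean at most $Cb_kN_k$. By Chernoff's bound,

$$N_{k+1}\le Cb_kN_k+Bt$$

with probability at least $1-e^{-t}$. Since $2sK_1\le K_0/2$, every product $b_k\cdots b_{K-1}$, including the empty one, is at most $B^{K_0/2-2sK_1}$. Iterating from $N_0=1$ proves (d).

By (a), (b) and Hoeffding's inequality, $|R|\le C\ell_K\sqrt{N_Kt}+\tau$ with probability at least $1-2e^{-t}$. Combined with (d), this gives $\mathbb P(|R|>Ct\tau)\le Ce^{-t}$ for $t\ge1$, and (11) follows.

*Step 6: Conclusion.* On the middle half of each leaf, $z_j'$ is constant and $\tilde\varphi_j$ has integral zero. Thus $\langle z_j',\tilde\varphi_j\rangle=0$, and

$$\langle G,\tilde G\rangle=\langle G_1,\tilde G_1\rangle+a^2\prod_j\langle\varphi_j,\tilde\varphi_j\rangle.$$

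The coordinates are independent. By (11), $\|G\|_2^2\ge a^2/C$, and $2G$ satisfies the moment condition of Lemma 3 with

$$\Lambda=C\big(n^{-4/3}+a^2\tau^d(D+1)^d\big).$$

By (7) and (9), $na^2\tau^d$ is at most a negative power of $n$ when $\varepsilon$ is small. So there is $\kappa>0$ such that $8n(D+1)^2\Lambda\le1$ for $D\le n^\kappa$.

Let $\Pi$ be the orthogonal projection onto the complement of the additive functions $\sum_jg_j(x_j)$. Each term of $G$ contains at least two factors of mean zero, so $\Pi h=G$. Given $\mathcal S$, the estimator $2\Pi\hat h$ has degree at most $D$ in the remaining observations. Lemma 3 gives, on $\Omega$,

$$\mathbb E\big(\|\hat h-h\|_2^2\mid\mathcal S\big)\ge a^2/C-\Lambda.$$

Now $\Lambda\le1/n$, $\mathbb P(\Omega)\ge1/2$ and $a^2=n^{-2\theta\lambda+O(\varepsilon)}$, with $2\theta\lambda<\gamma<1$. Theorem 2 follows for $\varepsilon$ small enough. □

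### 5.3 Reduction from planted clique

**Proof of Theorem 3.** Suppose that $\hat h$ is polynomial-time and that $R_n(\hat h)=O(n^{-\gamma})$. By the univariate lower bound, $\gamma<1$. We build a test that contradicts (PC$_d$).

*Step 1: Parameters.* Choose $\lambda$ with $\gamma_{\rm pc}(d)<2\theta\lambda<\gamma$. By the definition of $\gamma_{\rm pc}$, there is $y$ such that

$$\frac{1-2\theta\lambda}d<y<\min\Big\{\frac\lambda{s+2},\ \frac{2\lambda-1}4,\ \frac1d\Big\}.$$

Given the number $k$ of groups, put $m=\lfloor k/d\rfloor$ and $n=\lceil m^{1/y}\rceil$. Choose $\delta\asymp n^{-\lambda}$ such that $1/(8m\delta)$ is an integer, and let $a=c_0\delta^\theta$. For a small $\kappa>0$ and $Q=\lceil k^{1+\kappa}\rceil$,

$$Q\delta m^{s+1}\to0,\qquad n(Q\delta m)^2\to0,\qquad\frac{na^2}{m^d}\le n^{-\kappa},\qquad\frac n{m^d}\ge n^\kappa.\tag{14}$$

Also $n^{-\gamma}=o(a^2)$, and in particular $na^2\to\infty$.

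*Step 2: A family of densities.* Index $dm$ of the groups by the pairs $(j,b)$, with $j\le d$ and $b\le m$. Let $\sigma_{j,b}\in\{1,\dots,Q\}$ be the vertices chosen under the alternative. Put

$$t_b=\frac{b-1/2}m,\qquad F_j(t)=t+\delta\sum_b\sigma_{j,b}\,\chi\big(m(t-t_b)\big).$$

By (14), these marginals satisfy (H1), and $\|f_j-1\|_\infty\le CQ\delta m$. Divide the cube into $m^d$ equal *cells*. For $x$ in the cell $\mathbf b=(b_1,\dots,b_d)$, put $\sigma(x)=(\sigma_{j,b_j})_{j\le d}$.

Divide the cube also into *tiles* $\delta(v+[0,1)^d)$, $v\in\mathbb Z^d$, and let $v(x)$ index the tile of $x$. Let $V$ index the tiles on which every coordinate is within $1/(8m)$ of some $t_b$. Take signs $\xi_v$ for $v\in V$, put $\xi_v=0$ otherwise, and define

$$\Phi(x)=\prod_j\sin(2\pi x_j/\delta),\qquad c_\xi(x)=1+a\,\xi_{v(x)}\Phi(x).$$

The function $\Phi$ vanishes on the boundary of each tile and integrates to zero across it in each variable. So $c_\xi$ is a copula density, and it satisfies (H2) if $c_0$ is small. Since $Q\delta m\to0$, the density (1) is

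$$h=\prod_jf_j+ag,\qquad g(x)=\xi_{v(x)+\sigma(x)}\Phi(x),\qquad\|g\|_2^2=8^{-d}.$$

We consider two laws for $(\xi,X_1,\dots,X_{2n})$. In both, the signs are independent and uniform. Given the signs, the $X_i$ are i.i.d. uniform under $\mathbb P_0$, and i.i.d. with density $h$ under $\mathbb P_\sigma$.

*Step 3: Approximation of $\mathbb P_\sigma$.* Replacing $h$ by $1+ag$ has a Kullback–Leibler cost of at most $Cn(Q\delta m)^2$, which tends to $0$. After this replacement, the indices $v_i=v(X_i)$ are i.i.d. uniform and independent of $\xi$.

Call $i$ *isolated* if $|v_i-v_{i'}|_\infty>Q$ for all $i'\ne i$. Make each non-isolated point uniform within its tile. Given $\xi$ and the $v_i$, each such point costs at most $a^2$ in divergence. By (14), the total cost is at most

$$a^2(2n)^2(3Q\delta)^d\le Cn(Q\delta m)^d\to0.$$

By Pinsker's inequality, $\mathbb P_\sigma$ is within $o(1)$ in total variation, uniformly in $\sigma$, of the law $\mathbb P'_\sigma$ given by

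$$\frac{d\mathbb P'_\sigma}{d\mathbb P_0}=\prod_{i\text{ isolated}}\big(1+a\Phi(X_i)\,\xi_{v_i+\sigma(X_i)}\big).$$

The sites $v_i+\sigma(X_i)$ in this product are distinct. Under $\mathbb P'_\sigma$, the points are therefore i.i.d. uniform. Given the points, the signs are independent, with mean $a\Phi(X_i)$ at those of these sites that belong to $V$, and mean zero elsewhere.

*Step 4: Encoding the hypergraph.* We use a rejection kernel, as in Brennan *et al.* (2018). Draw $2n$ uniform points. By (14), with probability tending to one, each cell contains at most $4n/m^d$ of them.

For a cell $\mathbf b$ and $l\in\{1,\dots,Q\}^d$, consider the sites $v_i+l\in V$ such that $i$ is isolated and $X_i$ lies in $\mathbf b$. By isolation, these sets of sites are disjoint for different pairs $(\mathbf b,l)$. Let

$$\Lambda=\prod_i\big(1+a\Phi(X_i)\xi_{v_i+l}\big)$$

be the product over this set, and let $\bar\Lambda=\min(\Lambda,2)$. Associate with $(\mathbf b,l)$ the hyperedge formed by the vertices $l_j$ of the groups $(j,b_j)$.

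Draw uniform signs on this set of sites. Accept them with probability $\bar\Lambda/2$ if the hyperedge is present, and with probability $1-\bar\Lambda/2$ if it is absent. Repeat until acceptance, for at most $n$ trials. Draw all remaining signs uniformly. The whole construction takes polynomial time.

Let $\epsilon=1-\mathbb E\bar\Lambda$, the expectation being for uniform signs. It is at most the probability of $\{\Lambda>2\}$ under the law with density $\Lambda$. We have

$$\ln\Lambda\le\sum_ia\Phi(X_i)\xi_{v_i+l},\qquad\sum_ia^2\Phi(X_i)^2\le4n^{-\kappa}.$$

Under that law, the first sum has independent terms and its mean is the second sum. Hoeffding's inequality gives $\epsilon\le\exp(-n^\kappa/C)$.

Each trial succeeds with probability at least $1/3$. The accepted signs have density $\bar\Lambda/(1-\epsilon)$ if the hyperedge is present, and $(2-\bar\Lambda)/(1+\epsilon)$ if it is absent. Up to $C\epsilon+(2/3)^n$ in total variation, a planted hyperedge thus yields the density $\Lambda$, and a hyperedge present with probability $1/2$ yields uniform signs.

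There are only $(mQ)^d$ pairs $(\mathbf b,l)$. The output is therefore within $o(1)$ of $\mathbb P_0$ under the null hypothesis. Under the alternative, given $\sigma$, it is within $o(1)$ of $\mathbb P'_\sigma$, and hence of $\mathbb P_\sigma$.

*Step 5: The test.* Compute $\hat h$ from $c_\xi$ and $X_1,\dots,X_n$. Let $\hat g$ be $(\hat h-1)/a$ truncated to $[-1,1]$. With new uniform points $U_i$, put

$$T=\frac1n\sum_{i=1}^n\big(\hat g(X_{n+i})-\hat g(U_i)\big).$$

Given $\xi$ and $\hat g$, the variance of $T$ is at most $2/n=o(a^2)$ under both laws. Its conditional mean under $\mathbb P_0$ is zero. Under $\mathbb P_\sigma$,

$$\|\hat g-g\|_2\le a^{-1}\big(\|\hat h-h\|_2+CQ\delta m\big)\to0$$

in probability, uniformly in $\sigma$. So the conditional mean is

$$\int\hat g\,(h-1)=a\big(8^{-d}+o_{\mathbb P}(1)\big).$$

The test that rejects the null hypothesis when $T>8^{-d}a/2$ has both error probabilities tending to zero. This contradicts (PC$_d$). □

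**Proof of Corollary 1.** For $i=1,2,3$, the inequality $\gamma_i\ge2s/(2s+1)$ holds exactly when $1/\theta$ is at most

$$1+\frac{3d+4}{6sd},\qquad1+\frac{d+4}{4sd},\qquad\frac{s+1}{sd}$$

respectively. As $d\ge2$ and $s\ge1$, the first number is the largest, and it is less than $1+1/s$. This gives the threshold $\theta_d$, and shows that $\gamma_*<\gamma_0$ for $s/(s+1)\le\theta<\theta_d$.

On $(0,s/(s+1)]$, each function $\theta/\gamma_i-\theta/\gamma_0$ is affine and nonincreasing in $\theta$. It is positive at the right endpoint, hence on the whole interval. This proves the first assertion.

The second assertion follows from the formulas. For the third, we compare the values of $\gamma/(1-\gamma)$. In the stated range, they are $\max\{3\theta/(1-\theta),\ \theta(s+2)\}$ for $\gamma_{\rm pc}(2)$ and $2\theta(s+1)$ for $\gamma_0$. The former is smaller when $\theta<(2s-1)/(2s+2)$. □
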